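# What Does a Column-Normalized LM Head Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCALE optimizer of Glentis, Li, Han and Hong normalizes each gradient column and keeps momentum only in the output layer. We ask which next-token distribution this update learns. For a softmax head trained on fixed contexts with fresh labels, we prove that it converges almost surely to the constrained *geometric medians* of the momentum-averaged label statistics. We then determine the resulting error in the bigram model with $d$ contexts, $V$ tokens, batch size $B$ and momentum $\beta$. The worst-case total variation error is of order $\frac VB\min\{\log\frac1\beta,\log 2d\}$ for column normalization and $dV(1-\beta)/B$ for sign normalization, both capped at one. Without momentum, very rare tokens receive probability zero. With momentum, each costs asymptotically $\frac1B\log\frac1\beta\cdot\log(1+1/\|\pi\|_2)$ nats, where $\pi$ is the distribution of its context. This cost grows at most logarithmically in $d$, whereas under sign normalization it grows linearly.

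## 1 Introduction

Glentis et al. (2025) build SCALE from two empirical findings. Normalizing gradient columns works much better than taking signs, and momentum in the LM head alone closes most of the remaining gap to Adam. They explain the second finding by gradient variance.

Variance suggests an error that a smaller learning rate would remove. Normalization also causes an error that survives any annealing. The column of a rare token takes a full step down whenever the token is absent, and only one step up when it appears. Stationarity bounds say little about the outcome, because the gradient can be tiny while the cross-entropy diverges. This leads to our question:

> **Which distribution does a column-normalized LM head converge to, and how far is it from the data?**

**Contributions.** (i) We identify the limit for arbitrary fixed features, every momentum and all four normalizations compared by Glentis et al. (Theorem 2.1). (ii) In the bigram model, we determine its worst-case error up to absolute constants, for both column and sign normalization (Theorem 2.2). (iii) We compute the exact limiting cost of a rare token (Theorem 2.4), and show that rare tokens are the worst case for the unigram cross-entropy, up to a constant (Theorem 2.5). Each of SCALE's two design choices thus has a provable effect on what is learned.

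### 1.1 Related Works

**Rare tokens.** The closest work is Kar (2026). In a unigram model, it proves that sign descent steadily lowers the logits of tokens absent from most batches. It also finds the RMSProp fixed point for periodic arrivals with a frozen partition function. The first result concerns logits rather than probabilities. Neither covers first-order momentum or a weight matrix, which that paper studies experimentally. We treat random arrivals, momentum, the softmax coupling and the whole matrix together. Kunstner et al. (2024) and Benhaim et al. (2026) study the speed of sign descent under class imbalance, the latter in a deterministic bigram model.

**Bias of normalized updates.** Stochastic sign descent can fail to converge (Karimireddy et al., 2019), and momentum close to one repairs normalized SGD (Cutkosky & Mehta, 2020). Li et al. (2026) study the margin reached by mini-batch steepest descent on separable data. For the squared-distance loss, normalized SGD is a standard algorithm for the geometric median (Cardot et al., 2013). Theorem 2.1 combines this idea with the duality between natural and mean parameters (Raskutti & Mukherjee, 2015; Maddison et al., 2021). Minsker & Strawn (2023) bound the Euclidean distance between the mean and the geometric median. We need an $\ell_1$ bound for constrained medians of sparse counts, which is our main technical step (Lemma B.3).

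## 2 Methodology

Fix features $h_1,\dots,h_B\in\mathbb R^d$ and distributions $p_1,\dots,p_B$ on $V$ tokens. Step $t$ draws independent labels $y_b^t\sim p_b$. The head $W\in\mathbb R^{d\times V}$ predicts $q_b(W)=\operatorname{softmax}(W^\top h_b)$, and $\ell(W)$ is its expected cross-entropy. Put

$$Q(W)=\frac1B\sum_b h_bq_b(W)^\top,\qquad S^t=\frac1B\sum_b h_be_{y_b^t}^\top,\qquad P=\mathbb ES^t,$$

and $Q^t=Q(W^t)$. The stochastic gradient is $Q^t-S^t$. For a matrix norm $N$, momentum $\beta\in[0,1)$ and $M^0=0$, we study

$$M^t=\beta M^{t-1}+(1-\beta)(Q^t-S^t),\qquad W^{t+1}=W^t-\eta_tU^t,\quad U^t\in\partial N(M^t).\tag{1}$$

A single subscript on a matrix denotes a column, and $\|\cdot\|$ is the Euclidean norm. The choice $N(M)=\sum_j\|M_j\|$ gives SCALE's update of the head. The entrywise $\ell_1$ norm, the sum of row norms and the nuclear norm give sign, row-wise and singular-value normalization.

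Extend the i.i.d. sequence $S^t$ to all integers $t$, and define

$$Y=(1-\beta)\sum_{k\ge0}\beta^kS^{-k},\qquad \Phi(Q)=\mathbb E\,N(Q-Y).$$

Let $\mathcal Q$ be the set of matrices $\frac1B\sum_bh_bq_b^\top$ with arbitrary probability vectors $q_b$. We call the minimizers of $\Phi$ over $\mathcal Q$ **medians**.

**Theorem 2.1.** *(a) Let $\eta_t>0$ be deterministic and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^r<\infty$ for some $r\in(1,2)$. Then the distance from $Q^t$ to the set of medians tends to zero almost surely.*

*(b) For a constant step $\eta\le1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\Phi(Q^t)-\min_{\mathcal Q}\Phi\le K\Big(\frac1{\eta T}+\sqrt\eta\Big),$$
*where $K$ does not depend on $\eta$ or $T$.*

Since $\nabla\ell=Q-P$, minimizing the loss means matching the *mean* $P$ of $Y$. Update (1) matches a median instead. See Appendix A for the proof.

To measure the difference, we now use the **bigram model**, in which each basis vector $e_x\in\mathbb R^d$ occurs $n=B/d$ times among the features. Then $P_{xj}=p(j\mid x)/d$ is the joint law of context and token, and $\mathcal Q$ consists of the nonnegative matrices with row sums $1/d$. The excess loss is $\mathrm{KL}(P\|Q)$. The case $d=1$ is the usual i.i.d. unigram model. Write

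$$\mathrm{TV}(P,Q)=\tfrac12\sum_{x,j}|P_{xj}-Q_{xj}|,\qquad\lambda=\log(1/\beta)\in(0,\infty],\qquad\Lambda=\min\{\lambda,\log 2d\}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Gradient normalization

**Theorem 2.2.** *Let $V\ge3$. Under column normalization, every $P$ and every median $Q$ satisfy*
$$\mathrm{TV}(P,Q)\le C\min\{1,V\Lambda/B\}.$$
*There is a $P$ all of whose medians satisfy $\mathrm{TV}(P,Q)\ge c\min\{1,V\Lambda/B\}$. Under sign normalization, both statements hold with $\min\{1,dV(1-\beta)/B\}$.*

**Remark 2.3.** For $\beta\ge1/2$, the momentum remembers about $B/(1-\beta)$ labels. Column normalization misallocates a bounded number of them per *column*, and sign normalization a bounded number per *parameter*. The noise itself is larger and depends on $d$: the variance bound on $\mathbb E\,\mathrm{TV}(P,Y)$ has order $\sqrt{dV(1-\beta)/B}$.

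**Proof sketch for Theorem 2.2.** Call an entry *wrong* if the mean normalized gradient there does not have the sign of the true gradient. At a median, each row has either all its overestimates or all its underestimates wrong. It remains to bound the gradient mass on the wrong entries of one column. The other entries enter the normalizer and smooth out the skewness of any single entry, so these errors are summable. See Appendix B.

### 2.2 Momentum in the last layer

Fix vectors $a_3,\dots,a_V\in\mathbb R^d$ with positive entries. Let $P_j=\delta a_j$ for $j\ge3$, and let $P_1=P_2$ share the remaining mass. Then $\pi_j=a_j/\|a_j\|_1$ is the law of the context given token $j$. The token's contribution to the excess loss is

$$\mathcal K_j=\sum_xP_{xj}\log(P_{xj}/Q_{xj}).$$

**Theorem 2.4.** *Let $j\ge3$, and choose any median $Q$ for each $\delta$.*

*(a) If $\beta=0$, then $Q_j=0$ for all small $\delta$, under both column and sign normalization.*

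*(b) If $\beta>0$, then as $\delta\to0$,*
$$\mathcal K_j\to\frac\lambda B\log\Big(1+\frac1{\|\pi_j\|}\Big)\quad\text{(column)},\qquad\mathcal K_j\to\frac\lambda B\,d\log2\quad\text{(sign)}.$$

Without momentum, the loss therefore diverges almost surely under the steps of Theorem 2.1(a). With momentum, a rare token has a finite cost that does not vanish with its frequency. Since $\|\pi_j\|\ge d^{-1/2}$, the column cost is at most $\frac\lambda B\log(1+\sqrt d)$.

**Theorem 2.5.** *Let $d=1$, $\beta>0$ and $\max_jP_j\le1/2$. Every median satisfies $\mathrm{KL}(P\|Q)\le CV\lambda/B$.*

This is sharp for $V\ge3$ by Theorem 2.4, because $\mathcal K_1+\mathcal K_2\ge-O(\delta)$. Both theorems are proved in Appendix C.

**Remark 2.6.** For $d=1$ and $\beta=0$, the median is explicit. The $j$th term of $\Phi$ has slope $1-2\Pr(\mathrm{Bin}(B,P_j)\ge k)$ on $[\frac{k-1}B,\frac kB]$. So $\Phi$ is minimized by assigning mass $1/B$ to token $j$ for each of the $B$ pairs $(j,k)$ with the largest tail probabilities. Unless there is a tie at the cutoff, this median is unique, and *at most $B$ tokens keep positive probability*.

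## 3 Consequences for SCALE

**Convergence.** Theorem 3.1 of Glentis et al. asserts that the average expected gradient norm tends to zero for fixed $\beta$ and $B$. This does not hold as stated. Take $d=1$, $V=3$ and the $P$ from the lower bound in Theorem 2.2. The loss is smooth and nonnegative, with unbiased, bounded stochastic gradients. Since $P$ is not a median, $g=\Phi(P)-\min\Phi$ is positive. Also $N(\nabla\ell(W^t))\ge\Phi(P)-\Phi(Q^t)$. By Theorem 2.1(b), the average expected gradient norm is at least $g-o(1)$ for both $\eta\propto T^{-1/2}$ and $\eta\propto T^{-3/4}$. The last display of their proof gives the noise term a factor $T^{-1/4}$ that does not follow from the preceding one.

**Connection to the reported experiments.** Their LLaMA runs use $V=32{,}000$, $B=131{,}072$ tokens and $\beta=0.9$, so $V\lambda/B\approx0.026$. Removing the head's momentum raises their loss by $0.26$, $0.25$ and $0.22$ nats at 60M, 130M and 350M parameters. A gap that barely moves with model size and training length is consistent with a bias, although our results do not establish its cause.

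## 4 Conclusion

A normalized softmax head learns a median of the label statistics. In the bigram model, column normalization with momentum has a total variation error bounded independently of $d$, and momentum gives very rare tokens a finite cost.

Our analysis freezes the features and uses the same contexts in every batch. It describes long-run limits, which very rare tokens approach slowly. We do not prove a uniform cross-entropy bound for column normalization with $d\ge2$, or error bounds for row-wise and singular-value normalization.

## A Proof of Theorem 2.1

Here $K$ may depend on the problem and on $W^1$. Fix a median $Q^*=\frac1B\sum_bh_bq_b^{*\top}$. Let $D(W)\ge0$ be the cross-entropy with targets $q_b^*$. Its gradient $Q(W)-Q^*$ is Lipschitz.

Put $Y^t=(1-\beta)\sum_{k\ge0}\beta^kS^{t-k}$ and $E^t=M^t-(Q^t-Y^t)$. Then $E^1=-\beta(Q^1-Y^0)$ and $E^t=\beta(E^{t-1}+Q^{t-1}-Q^t)$, so

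$$N(E^t)\le K\Big(\beta^t+\sum_{s<t}\beta^{t-s}\eta_s\Big).\tag{2}$$

The subgradient inequality at $M^t$ gives

$$\langle U^t,Q^t-Q^*\rangle\ge N(Q^t-Y^t)-N(Q^*-Y^t)-2N(E^t).$$

Define $a_t=\Phi(Q^t)-\Phi(Q^*)\ge0$ and $f(Q,y)=N(Q-y)-N(Q^*-y)-\Phi(Q)+\Phi(Q^*)$. Smoothness of $D$ yields

$$D(W^{t+1})\le D(W^t)-\eta_ta_t-\eta_tf(Q^t,Y^t)+2\eta_tN(E^t)+K\eta_t^2.\tag{3}$$

We control $f$ by the Poisson-equation method (Benveniste et al., 1990). The function $f$ is Lipschitz and $\mathbb Ef(Q,Y)=0$. Hence, on $\mathcal Q\times\mathcal Q$, the function $f_k(Q,y)=\mathbb E[f(Q,Y^k)\mid Y^0=y]$ is bounded by $K\beta^k$ and is $K$-Lipschitz in $Q$. Since $\min\{\beta^k,z\}\le\beta^{k(2-r)}z^{r-1}$, the sum $F=\sum_{k\ge1}f_k$ is bounded and $(r-1)$-Hölder in $Q$. Write

$$\begin{aligned}f(Q^t,Y^t)={}&\big[(f+F)(Q^t,Y^t)-F(Q^t,Y^{t-1})\big]\\&+\big[F(Q^t,Y^{t-1})-F(Q^{t+1},Y^t)\big]+\big[F(Q^{t+1},Y^t)-F(Q^t,Y^t)\big].\end{aligned}$$

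The first bracket is a bounded martingale difference, the second telescopes, and the third is $O(\eta_t^{r-1})$.

For (a), it follows that $\sum\eta_tf(Q^t,Y^t)$ converges almost surely. The bound (2) is square-summable, so $\sum\eta_tN(E^t)<\infty$. Summing (3) gives $\sum\eta_ta_t<\infty$. Since $|a_{t+1}-a_t|\le K\eta_t$ and $\sum\eta_t=\infty$, the inequality $a_t\ge2\epsilon$ forces $\sum_{s\ge t}\eta_sa_s\ge\epsilon^2/K$. Thus $a_t\to0$, and compactness of $\mathcal Q$ gives the claim.

For (b), take $r=3/2$, sum the expectations of (3), and divide by $\eta T$. ∎

## B Proofs for Section 2.1

Under sign normalization, $\Phi$ separates over rows. Each row is a $d=1$ problem with batch size $n$, scaled by $1/d$. When $d=1$ the two normalizations coincide and $\Lambda$ is comparable to $1-\beta$. So the sign statements of Theorems 2.2 and 2.4 follow from the column statements, and we consider only columns from now on.

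Let $u(z)=z/\|z\|$, with $u(0)$ any vector in the unit ball. The subgradients of $z\mapsto\mathbb E\|z-Y_j\|$ are the vectors $\mathbb Eu(z-Y_j)$. At a median $Q$, there are therefore subgradients $\psi_j=\mathbb Eu(Q_j-Y_j)$ and multipliers $\tau_x$ with

$$\psi_{xj}\ge\tau_x,\qquad\text{with equality if }Q_{xj}>0.\tag{4}$$

**In this appendix we measure $P,Q,Y$ in units of $L=(1-\beta)/B$.** Fix one column and drop its index. Its coordinates are independent, with
$$Y_x=\sum_{k\ge0}\beta^k\,\mathrm{Bin}_k(n,p_x),$$
where the binomials are independent. We call $k$ the *age* of a trial. For any $\Delta\in\mathbb R^d$, put

$$\xi=\mathbb EY-Y,\quad Z=\Delta+\xi,\quad v_x=\sigma_x^2=\frac{np_x(1-p_x)}{1-\beta^2},\quad m_x=\min\{v_x,1\}.$$

For a set $G$ of coordinates, let $Z_G$ be the restriction of $Z$ and $m_G=\sum_{x\in G}m_x$. Let $\kappa=1+\min\{\lambda,\log d\}$. Expanding the fourth moment and using the triangle inequality give

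$$\mathbb E\xi_x^4\le3v_x^2+v_x,\qquad\mathbb E|\xi_x|\le4v_x.\tag{5}$$

We use the nonuniform Berry–Esseen inequality (Bikelis, 1966). If $X=\sum X_i$ has independent centered summands and variance $\sigma^2>0$, and $\zeta$ is standard normal, then

$$|\Pr(X\le y)-\Pr(\sigma\zeta\le y)|\le\frac{C\sum\mathbb E|X_i|^3}{(\sigma+|y|)^3}.\tag{6}$$

It extends to our series by taking limits. When $|X_i|\le1$, its right side is at most $C/(\sigma+|y|)$.

**Lemma B.1.** *For every $G$:*

*(a) $\Pr(\|Z_G\|\le t)\le C(t+1)/(1+\mathbb E\|Z_G\|^2)^{1/2}$ for $t>0$.*

*(b) $\Pr(\|Z_G\|\le t)\le e^{-m_GI/4}$ for $0<t\le\frac18$, where $I=\max\big\{1,\frac{\log(1/(8t))}{6(1+\lambda)}\big\}$.*

*(c) If $m_G\ge96\kappa$, then $\displaystyle\mathbb E\frac{\mathbf 1\{\|Z_G\|\le1/8\}}{\|Z_G\|+1/d}\le Ce^{-m_G/8}$.*

*Proof.* (a) For $X$ as in (6) with $|X_i|\le1$, and real $a$, we have
$$\Pr(|a+X|\le t)\le C(t+1)/(\sigma+|a|).$$
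Indeed, we may assume $\sigma>0$ and $t\le(\sigma+|a|)/2$. Then $\sigma+|y|\ge(\sigma+|a|)/2$ on the relevant interval. Both the Gaussian density and the error in (6) are at most $C/(\sigma+|y|)$.

Now let $\omega$ be an independent vector of uniform signs. By Paley–Zygmund, $|\langle\omega,\Delta_G\rangle|\ge\|\Delta_G\|/\sqrt2$ with probability at least $1/12$. Given $\|Z_G\|\le t$, the event $|\langle\omega,Z_G\rangle|>5t$ has probability at most $1/25$. Applying the scalar bound conditionally on $\omega$ gives
$$\Big(\frac1{12}-\frac1{25}\Big)\Pr(\|Z_G\|\le t)\le\frac{C(t+1)}{(\sum_Gv_x)^{1/2}+\|\Delta_G\|}.$$
As probabilities are at most one, (a) follows.

(b) By independence it suffices to treat one coordinate. Let $k_0=\lceil1/(2(1-\beta))\rceil$ and $\gamma=\beta^{4k_0}\le e^{-2}<1/7$. Block $i\ge0$ consists of the trials with ages $4ik_0,\dots,4ik_0+k_0-1$. Their weights lie in $[\gamma^i/2,\gamma^i]$. Keep the blocks with $\gamma^i\ge8t$. There are at least $I$ of them, because
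$$\log(1/\gamma)\le4\lambda+2\lambda/(1-\beta)\le6(1+\lambda).$$

As in the classical Kolmogorov–Rogozin argument, realize each trial as a fair coin with probability $2\min\{p_x,1-p_x\}$ and as a constant otherwise. Each block independently contains a fair coin with probability at least $1-e^{-v_x}\ge m_x/2$. Select one fair coin from each kept block that has one, and condition on everything except their outcomes.

Two outcomes that first differ in block $i$ give values of $Z_x$ at distance at least $\gamma^i(\frac12-\frac\gamma{1-\gamma})\ge\gamma^i/3>2t$. So at most one outcome has $|Z_x|\le t$. Averaging gives $\Pr(|Z_x|\le t)\le(1-m_x/4)^I$.

(c) If $\kappa=1+\lambda$, then (b) gives $\Pr(\|Z_G\|\le t)\le e^{-m_G/8}(8t)^2$, and we integrate. If $\kappa=1+\log d$, the expectation is at most $de^{-m_G/4}\le e^{-m_G/8}$. ∎

Part (b) also shows that $Y_x$ has no atoms when $\beta>0$ and $v_x>0$.

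**Lemma B.2.** *Fix a coordinate, drop its index, and let $\Delta>0$ and $R\ge0$. Put $f_R(z)=z/\sqrt{z^2+R^2}$, with $f_0(0)\in[-1,1]$ arbitrary. Then*
$$\mathbb Ef_R(Z)\ge\frac{\Delta-4v}{\sqrt{\Delta^2+R^2}},\tag{7}$$
*and, if $v>0$,*
$$\mathbb Ef_R(Z)\ge\frac{c\Delta}{R+\sigma+\Delta}-\frac{Cv}{(R+\sigma)^3}.\tag{8}$$
*In particular, $\mathbb Ef_R(Z)>0$ whenever $\Delta>C_0m$, for an absolute constant $C_0$.*

*Proof.* Monotonicity, oddness and concavity on $(0,\infty)$ give $f_R(z)\ge f_R(\Delta)(1-2(\Delta-z)_+/\Delta)$ for all $z$. Since $2\mathbb E(-\xi)_+=\mathbb E|\xi|\le4v$, this proves (7).

Replacing $\xi$ by $\sigma\zeta$ changes the expectation by at most $C/\sigma$, by (6) and because $f_R$ has total variation $2$. It also changes it by at most $Cv/R^3$. To see this, replace the summands one at a time by Gaussians of the same variance, and use Taylor's formula with $|f_R'''|\le C/R^3$. The smaller of the two bounds is at most $Cv/(R+\sigma)^3$.

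Let $\phi_\sigma$ be the density of $\sigma\zeta$ and $z_0=\max\{\sigma,\Delta\}$. Then
$$\begin{aligned}\mathbb Ef_R(\Delta+\sigma\zeta)&=\int_0^\infty f_R(z)\,[\phi_\sigma(z-\Delta)-\phi_\sigma(z+\Delta)]\,dz\\&\ge f_R(z_0)\Pr(|\sigma\zeta-z_0|\le\Delta)\ge cf_R(z_0)\Delta/z_0,\end{aligned}$$
which proves (8).

For a large absolute constant $\sigma_0$, the right side of (8) is positive when $\sigma,\Delta\ge\sigma_0$. When $\sigma\le\sigma_0$, use (7). ∎

**Lemma B.3.** *Let $\psi=\mathbb Eu(Z)$, and call $x$ wrong if $\Delta_x\psi_x\le0$. For every $\Delta\in\mathbb R^d$,*
$$\sum_{x\text{ wrong}}|\Delta_x|\le C\kappa.$$

*Proof.* Let $R_x$ be the norm of $Z$ with coordinate $x$ removed. It is independent of $Z_x$, and $\psi_x=\mathbb Ef_{R_x}(Z_x)$. Lemma B.2 applies to both $Z_x$ and $-Z_x$, since we may replace $p_x$ by $1-p_x$. Hence
$$|\Delta_x|\le C_0m_x\quad\text{for wrong }x.\tag{9}$$

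*Step 1: a finer bound for each coordinate.* Coordinates with $|\Delta_x|<1/d$ contribute at most $1$ in total. Take any other wrong $x$, say with $\Delta_x>0$. For every $R\ge0$,
$$\mathbb Ef_R(Z_x)\ge\frac{c\Delta_x}{R+\sigma_x+1}-\frac{Cv_x}{(R+\sigma_x+1)^3}-Cm_x\frac{\mathbf 1\{R\le1/8\}}{R+1/d}.\tag{10}$$
If $R+\sigma_x>1/8$, this follows from (8) and (9). Otherwise $v_x=m_x$, and it follows from (7) and (9).

By (5) and (9),
$$\mathbb E|Z_x|^3/\mathbb EZ_x^2\le(\mathbb EZ_x^4/\mathbb EZ_x^2)^{1/2}\le C(\sigma_x+1).$$
Jensen's inequality under the measure with density $Z_x^2/\mathbb EZ_x^2$ therefore gives
$$\frac{v_x}{(R+\sigma_x+1)^3}\le C\,\mathbb E\frac{Z_x^2}{(R+|Z_x|+1)^3}.$$
Put $s=(1+\mathbb E\|Z\|^2)^{1/2}$, so that $\mathbb E(R_x+\sigma_x+1)^{-1}\ge1/(3s)$. Averaging (10) over $R=R_x$ and using $\psi_x\le0$ yields
$$|\Delta_x|\le Cs\,\mathbb E\frac{Z_x^2}{(\|Z\|+1)^3}+Cs\,m_x\,\mathbb E\frac{\mathbf 1\{R_x\le1/8\}}{R_x+1/d}.\tag{11}$$

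*Step 2: summation.* Let $x_0$ be the first index at which the partial sums of $\mathbb EZ_x^2$ reach half their total. It contributes at most $C_0$ by (9). Let $G$ be either the set of earlier indices or the set of later ones. If $m_G\le97\kappa$, then (9) bounds the contribution of $G$ by $C\kappa$.

Suppose $m_G>97\kappa$. The complement $G^c$ carries at least half of $\mathbb E\|Z\|^2$, so Lemma B.1(a) gives $\Pr(\|Z_{G^c}\|\le t)\le C(t+1)/s$. For $r\ge0$, it follows that
$$\mathbb E(\|Z_{G^c}\|+r+1)^{-3}=\int_0^\infty\frac{3\Pr(\|Z_{G^c}\|\le t)}{(t+r+1)^4}\,dt\le\frac C{s(r+1)^2}.$$
Conditioning on $r=\|Z_G\|$, the first terms of (11) sum over $G$ to at most
$$Cs\,\mathbb E\frac{\|Z_G\|^2}{(\|Z\|+1)^3}\le C.$$

For $x\in G$, the variable $R_x$ dominates the independent variables $\|Z_{G^c}\|$ and $\|Z_{G\setminus\{x\}}\|$, and $m_{G\setminus\{x\}}\ge m_G-1\ge96\kappa$. By Lemma B.1(a,c), the last expectation in (11) is at most $Cs^{-1}e^{-m_G/8}$. So the second terms sum to at most $Cm_Ge^{-m_G/8}\le C$. ∎

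**Proof of Theorem 2.2.** Let $Q$ be a median, $\Delta=Q-P$ and $Z_j=Q_j-Y_j$.

*Upper bound.* Apply (4) to row $x$. If $\tau_x\ge0$, every entry with $\Delta_{xj}<0$ is wrong. If $\tau_x<0$, every entry with $\Delta_{xj}>0$ has $\psi_{xj}=\tau_x$ and is wrong. Each row of $\Delta$ sums to zero, so wrong entries carry at least half its $\ell_1$ mass. Lemma B.3 gives $\mathrm{TV}\le CV\kappa L\le CV\Lambda/B$.

*Lower bound for bounded $\Lambda$.* Each row has mass $n/(1-\beta)\ge1$. From tokens $2,\dots,V$ form
$$J=\min\{\lfloor(V-1)/2\rfloor,\ d\lfloor n/(1-\beta)\rfloor\}\ge c\min\{V,1/L\}$$
disjoint pairs, and assign at most $\lfloor n/(1-\beta)\rfloor$ pairs to each row. For a pair $(i,j)$ in row $x$, set $P_i=e_x/2$ and $P_j=\epsilon e_x$, with $\epsilon=10^{-4}$. Token 1 takes all remaining mass.

Suppose some pair has $\|\Delta_i\|_1+\|\Delta_j\|_1\le\epsilon^2$. At least $1/(4(1-\beta))$ ages have $\beta^k\ge3/4$, and token $i$ occurs $(1-\beta)/2$ times per batch in expectation. So $Y_{xi}\ge3/4>Q_{xi}$ with probability at least $1-e^{-1/8}>0.1$. Hence $\psi_{xi}\le0.9$.

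On the other hand, $\mathbb E\sqrt{Y_{xj}}\le\sum_k\beta^{k/2}(1-\beta)\epsilon\le2\epsilon$, so $\Pr(Y_{xj}\ge\epsilon/4)\le4\sqrt\epsilon$. Off this event $Z_{xj}\ge\epsilon/2$, while the rest of $Z_j$ has norm at most $\epsilon^2$. Hence $\psi_{xj}\ge1-2\epsilon-8\sqrt\epsilon>0.9$. Since $Q_{xj}>0$, this contradicts (4).

Thus $\mathrm{TV}\ge JL\epsilon^2/2\ge c\min\{1,V(1-\beta)/B\}$. This suffices when $\Lambda\le\Lambda_0$ for any absolute constant $\Lambda_0$, because then $\Lambda\le C(1-\beta)$.

*Lower bound for $\Lambda>\Lambda_0$.* Here $\beta\le e^{-\Lambda}$ and $B\ge d\ge e^\Lambda/2$. Put $\theta=\Lambda/16$ and $\theta'=1000\Lambda$, and take $\Lambda_0$ large enough that $d\ge4\theta'$. Form $J=\min\{\lfloor(V-1)/2\rfloor,\lfloor B/(4\theta')\rfloor\}$ pairs $(i,j)$, with $P_i=\theta'\mathbf 1/d$ and $P_j=\theta\mathbf 1/d$. Token 1 again takes the rest.

For each paired token, the corresponding column of $Y$ is not supported on a line, so its term in $\Phi$ is strictly convex. That column of $Q$ is therefore the same at all medians. By symmetry of the contexts, $Q_i=b_i\mathbf 1/d$ and $Q_j=b_j\mathbf 1/d$ for scalars $b_i,b_j$.

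Suppose some pair has $b_i\in[\theta'/2,2\theta']$ and $b_j\in[\theta/2,2\theta]$. Then (4) gives $\langle\mathbf 1,\psi_j\rangle\le\langle\mathbf 1,\psi_i\rangle$. Column $i$ has $\theta'/(4d)\le v_x\le1$, so $\sum_xm_x\ge\theta'/4\ge96\kappa$. By Lemma B.1(c),
$$\langle\mathbf 1,\psi_i\rangle\le\mathbb E\min\Big\{\frac{b_i}{\|Z_i\|},\sqrt d\Big\}\le\mathbb E\frac{2b_i}{\|Z_i\|+1/d}\le C\Lambda.$$

With probability at least $e^{-2\theta}/2$, token $j$ is absent at age $0$ and $\|Y_j\|_1\le2\beta\theta$. On this event,
$$\langle\mathbf 1,u(Z_j)\rangle\ge\frac{\theta/4}{2\theta/\sqrt d+2\beta\theta}\ge ce^{\Lambda/2}.$$

The negative part of $\langle\mathbf 1,u(Z_j)\rangle$ is zero if $Y_j=0$, and otherwise at most $\|Y_j\|_1/\|Y_j\|$. Indeed, if $y=\|Y_j\|_1>b_j$, then
$$\|Z_j\|\ge\|Y_j\|-b_j/\sqrt d\ge\|Y_j\|(1-b_j/y),$$
and if $Z_j=0$ the ratio equals $\sqrt d$. To bound the expected ratio, list the trials by age and condition on the first success, of weight $w$. Then $\|Y_j\|\ge w$, and the later trials add at most $w\theta$ to $\|Y_j\|_1$ in expectation. The expected negative part is thus at most $1+\theta$.

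We obtain $ce^{3\Lambda/8}-1-\theta\le C\Lambda$, which is false for large $\Lambda_0$. So every pair has $\ell_1$ error at least $\theta/2$, and $\mathrm{TV}\ge JL\theta/4\ge c\min\{1,V\Lambda/B\}$. ∎

## C Proofs for Section 2.2

We return to the original units, keeping $L=(1-\beta)/B$ and $Z_j=Q_j-Y_j$.

**Proof of Theorem 2.4.** (a) Let $\epsilon=O(\delta)$ be the probability that a batch contains a token other than 1 and 2. Suppose $Q_j\ne0$, and put $w=Q_j/\|Q_j\|$. Then $\langle\psi_j,w\rangle\ge1-2\epsilon$.

When only tokens 1 and 2 occur, $Z_1+Z_2=-\sum_{i\ge3}Q_i$, so one of $\langle Z_1,w\rangle$ and $\langle Z_2,w\rangle$ is negative. Hence $\langle\psi_1+\psi_2,w\rangle\le1+\epsilon$. By (4), $2\langle\psi_j,w\rangle\le\langle\psi_1+\psi_2,w\rangle$, which forces $\epsilon\ge1/5$. This fails for small $\delta$.

(b) *Step 1: the multipliers vanish.* Couple the labels so that $Y$ converges in $L^1$ as $\delta\to0$. Then $\Phi$ converges uniformly, so every limit point of the medians is a median for $\delta=0$.

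At $\delta=0$, both $Y_1$ and $Y_2$ are symmetric about $\mathbf 1/(2d)$, and the other columns vanish. So $P$ minimizes each term of $\Phi$ over all of $\mathbb R^d$, and every median must do the same. At a limit point, therefore, the columns $j\ge3$ vanish and $\psi_1=\psi_2=0$. As $Y_1,Y_2$ have no atoms, bounded convergence gives $\psi_1,\psi_2\to0$. For small $\delta$, each row has $Q_{x1}>0$ or $Q_{x2}>0$, so $\tau\to0$ by (4).

Now take $j\ge3$. If $Q_{xj}>0$, then $\psi_{xj}=\tau_x$. If $Q_{xj}=0$, then $\tau_x\le\psi_{xj}\le0$. Hence $\psi_j\to0$.

*Step 2: the balance for a rare token.* Put $p=\|P_j\|_1$. Let $A$ be the age of the latest batch containing $j$, and $X$ the context of the first occurrence in that batch. These variables are independent, the law of $X$ tends to $\pi_j$, and $\Pr(A\ge k)=e^{-\theta k}$ with $\theta=Bp(1+o(1))$.

Let $k_\delta=\lceil\delta^{-1/2}\rceil$. With probability $1-o(1)$, there is only one occurrence at ages $A,\dots,A+k_\delta$. On this event,
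$$Y_j=L\beta^A(e_X+o(1)).$$

Write $Q_j=\beta^aw$ with $\|w\|=1$ and $a\in[0,\infty]$, and put $\alpha=e^{-\theta a}$. Then $\Pr(A>a)=\alpha+o(1)$, and $\Pr(|A-a|\le k_\delta)\le(2k_\delta+1)\theta\to0$. On the event above, $u(Z_j)=w+o(1)$ if $A>a+k_\delta$, and $u(Z_j)=-e_X+o(1)$ if $A<a-k_\delta$. Therefore
$$\psi_j=\alpha w-(1-\alpha)\pi_j+o(1).$$

Since $\psi_j\to0$, we get $\alpha\to\|\pi_j\|/(1+\|\pi_j\|)$ and $w\to\pi_j/\|\pi_j\|$. The limit of $w$ has positive entries, so
$$\mathcal K_j=p\lambda a+p\log p+O(p)=\frac\lambda B\log\frac1\alpha+o(1).\qquad∎$$

**Proof of Theorem 2.5.** We may assume $Q\ne P$. Choose $i$ with $Q_i>P_i$. We claim that $\Pr(Y_i\le P_i)\ge1/16$, which is clear if $P_i=0$. Otherwise let $\xi=(P_i-Y_i)/L$, with variance $v$. Hölder's inequality and (5) give $\mathbb E\xi_+\ge v/(2\sqrt{3v+1})$. For $v\ge1$ the claim follows by Cauchy–Schwarz. For $v\le1$ it follows from $\xi\le P_i/L\le4v$, where we use $P_i\le1/2$.

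By (4), $\psi_j\ge\psi_i\ge\frac2{16}-1$ for every $j$. Hence
$$\Pr(Y_j\le Q_j)\ge1/16.\tag{12}$$

For $z\ge0$, put $x_k=z(1-\beta)\beta^k=\int_k^{k+1}z\lambda e^{-\lambda r}\,dr$. The inequality $1-e^{-x}\ge x/(1+x)$ and Jensen's inequality give
$$\sum_k(1-e^{-x_k})\ge\int_0^\infty\frac{z\lambda e^{-\lambda r}}{1+z\lambda e^{-\lambda r}}\,dr=\frac{\log(1+\lambda z)}\lambda.$$
Thus
$$\mathbb Ee^{-zBY_j}\le\exp\Big(-BP_j\sum_k(1-e^{-x_k})\Big)\le(1+\lambda z)^{-BP_j/\lambda}.$$

Write $\mathrm{KL}(P\|Q)=\sum_jD_j$, where $D_j=P_j\log(P_j/Q_j)-P_j+Q_j$. If $Q_j<P_j$, then $Q_j>0$ by (12), since $Y_j$ has no atoms. Markov's inequality with $1+\lambda z=P_j/Q_j$ gives $\Pr(Y_j\le Q_j)\le e^{-BD_j/\lambda}$. So $D_j\le(\lambda/B)\log16$ by (12).

If $Q_j\ge P_j$, then $D_j\le Q_j-P_j$. These terms sum to at most $\mathrm{TV}(P,Q)\le CV\lambda/B$, by the upper bound in Theorem 2.2, whose proof does not use $V\ge3$. ∎
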